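# A One-inequality Proof of Constant Step Size Convergence for Riemannian Stochastic Gradient Descent

Claude

*Autonomous unpublished manuscript*

## Abstract

The online change point detector of Wang, Borsoi and Richard (2024) rests on a non-asymptotic convergence theorem for Riemannian stochastic gradient descent with a constant step size. The original proof combines a triangle comparison inequality with a coupled recursion for function values and distances. In this paper, we derive the theorem from one deterministic inequality with a free parameter. One value of the parameter starts an induction and another continues it. The argument needs no curvature bound, conditional expectation, optimality condition or estimate of the initial gap. It gives the stated constants, allows biased and dependent gradients, and yields the false alarm and detection guarantees of the detector in a sharper form.

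## 1. Introduction

Online change point detection (CPD) on a Riemannian manifold can be carried out by tracking the Karcher mean of a data stream at two speeds and raising an alarm when the estimates separate. Wang et al. (2024), referred to below as WBR, compute these estimates by Riemannian stochastic gradient descent (R-SGD). The step sizes are constant, since the estimates must keep adapting. Their main result, Theorem 4.1, states that the expected optimality gap decays geometrically down to a noise floor. Both of their statistical guarantees are deduced from it.

The rate in that theorem involves a lower bound on the sectional curvature, and its hypotheses include an unbiased gradient. Neither is needed. The theorem follows from a computation in a single tangent space, valid for every realization of the noise. This paper makes three contributions:

1. **A short proof:** We prove the convergence theorem by a three-line chain of inequalities and an induction (Appendix A.1). Smoothness and strong convexity are each invoked once, and no outside lemma is used.

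2. **Weaker hypotheses:** The same proof relaxes $\alpha\le 1/(2L)$ to $\alpha\le 1/L$, improves the exponent from $s-1$ to $s$, and allows any reference point in place of the minimizer (Theorem 4.1).

3. **Performance guarantees:** We recover the false alarm and detection bounds of WBR from finite-time bounds in which the additive Karcher variance terms are absent (Theorems 4.2 and 4.3).

## 2. Related work

This section reviews the existing routes to the theorem and the origin of the ideas used here.

**Triangle comparison:** R-SGD was analyzed asymptotically by Bonnabel (2013). Zhang & Sra (2016) obtained rates from a trigonometric inequality for spaces with curvature bounded below. WBR follow this route. They add that inequality to a multiple of a descent estimate, sum with geometric weights, and bound the initial gap separately.

**Gradient domination:** A shorter route passes through the Polyak–Łojasiewicz (PL) inequality $\|\nabla f\|^2\ge2\mu(f-\min f)$ (Polyak, 1963). It is standard for Euclidean SGD (Bottou et al., 2018) and is used on manifolds by Zhang et al. (2016). Durmus et al. (2021) obtain constant step size bounds for R-SGD, with no explicit curvature term, by taking the optimality gap as a Lyapunov function. McPherson & Maggioni (2026) treat biased gradients under conditional alignment and moment assumptions. These analyses average the descent estimate conditionally on the past. To reach the bound of WBR by this route, one must also estimate the initial gap.

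**Gradient methods with errors:** The closest earlier argument, and the shortest we know, is Lemma 2.1 of Friedlander & Schmidt (2012). In Euclidean space, it combines a pathwise descent estimate with the PL inequality. The first line of our chain is their descent estimate. Comparing a gradient step with a fraction of the displacement to the minimizer is an idea we take from Nesterov (2013); see Martínez-Rubio et al. (2024) for a deterministic Riemannian version of his method. Our contribution is to combine these two devices so that one inequality gives the whole bound, including its initial term.

## 3. Background

Let $\mathcal M$ be a complete Riemannian manifold with distance $d$ and injectivity radius $I$. The *domain* $\mathcal X\subset\mathcal M$ is geodesically convex and has diameter at most $D$. For $x,y\in\mathcal X$, the vector $\exp_x^{-1}(y)$ is the initial velocity of the minimizing geodesic from $x$ to $y$, so its norm is $d(x,y)$. If $y=\exp_x(v)$ with $\|v\|<I$, then $\exp_x^{-1}(y)=v$.

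**Definition 1 (Strong convexity)** A differentiable function $f$ is geodesically $\mu$-strongly convex on $\mathcal X$ if, for all $x,y\in\mathcal X$,
$$f(y)\ge f(x)+\langle\nabla f(x),\exp_x^{-1}(y)\rangle+\frac\mu2\|\exp_x^{-1}(y)\|^2. \tag{1}$$

**Definition 2 (Smoothness)** It is geodesically $L$-smooth on $\mathcal X$ if, for all $x,y\in\mathcal X$,
$$f(y)\le f(x)+\langle\nabla f(x),\exp_x^{-1}(y)\rangle+\frac L2\|\exp_x^{-1}(y)\|^2. \tag{2}$$

An $L$-Lipschitz gradient gives (2) by integration along the geodesic, and WBR use their Lipschitz hypothesis in this form. Fixing $x$ in (1) and (2) shows that $f$ is bounded on $\mathcal X$, so all expectations of $f$ below are finite.

The CPD guarantees, but not the convergence theorem, also use the *variance inequality* (Sturm, 2003, Proposition 4.4). Let $\mathcal M$ be a Hadamard manifold and $P$ a probability measure on it with finite second moment. Then $f(m)=\mathbb E_{x\sim P}\{d^2(m,x)\}$ and its minimizer $m^*$, the *Karcher mean*, satisfy
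$$d^2(m,m^*)\le f(m)-f(m^*)\qquad\text{for all }m\in\mathcal M. \tag{3}$$

## 4. Proposed analysis

### 4.1. Problem background

From a possibly random point $m_0$, R-SGD generates
$$m_{t+1}=\exp_{m_t}(-\alpha H_t), \tag{4}$$
where the random tangent vector $H_t$ estimates $\nabla f(m_t)$. As in WBR and Zhang & Sra (2016), the iterates and the minimizer $m^*$ are understood to lie in the domain $\mathcal X$.

Theorem 4.1 of WBR assumes (1), (2), sectional curvature at least $\kappa$, and unbiased estimates with $\|H_t\|<\rho$ and variance at most $\sigma^2$. For $0<\alpha\le\min\{\frac1{2L},\frac I\rho\}$ and $s\ge1$, it asserts that
$$\mathbb E\{f(m_s)-f(m^*)\}\le\frac{(1-\epsilon)^{s-1}D^2}{2\alpha}+\frac{\alpha\sigma^2}{2\epsilon}, \tag{5}$$
where $\epsilon=\min\{1/\zeta,\alpha\mu\}$ and $\zeta=\sqrt{|\kappa|}D/\tanh(\sqrt{|\kappa|}D)\ge1$.

### 4.2. The algorithm

The detector of WBR runs (4) twice on the data $x_0,x_1,\dots$, with step sizes $\lambda<\Lambda$ and initial point $x_0$. Writing $m_{\lambda,t}$ and $m_{\Lambda,t}$ for the iterates, it compares
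$$g_t=d(m_{\lambda,t},m_{\Lambda,t}) \tag{6}$$
with a threshold $\xi>0$. We study it in the setting of their Section 4.3: the manifold is Hadamard, $f(m)=\mathbb E\{d^2(m,x)\}$, and $H_t=-2\exp_{m_t}^{-1}(x_t)$.

### 4.3. Theoretical analysis

The three theorems carry the same numbers as their counterparts in WBR. Complete proofs are in Appendix A.

#### 4.3.1. Non-asymptotic convergence of R-SGD

**Theorem 4.1.** *Let $f$ satisfy (1) and (2), and let the iterates (4) lie in $\mathcal X$. Assume that $\|H_t\|<\rho$ and $\mathbb E\|H_t-\nabla f(m_t)\|^2\le\sigma^2$ at each step, and that $0<\alpha\le\min\{\frac1L,\frac I\rho\}$. Then, for every $m^*\in\mathcal X$, every $0<\epsilon\le\min\{1,\alpha\mu\}$ and every $s\ge1$,*
$$\mathbb E\{f(m_s)-f(m^*)\}\le\frac{(1-\epsilon)^{s}D^2}{2\alpha}+\frac{\alpha\sigma^2}{2\epsilon}. \tag{7}$$

Since $\zeta\ge1$, the choice $\epsilon=\min\{1/\zeta,\alpha\mu\}$ is allowed, and (7) implies (5) exactly as stated. The appendix of WBR works with the possibly smaller value $\min\{1/(2\zeta),\alpha\mu\}$.

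The idea is that the step $-\alpha H_t$ minimizes the quadratic model $v\mapsto\langle\nabla f(m_t),v\rangle+\|v\|^2/(2\alpha)$ up to an error of exactly $\frac\alpha2\|H_t-\nabla f(m_t)\|^2$. Up to this error, its model value is therefore no larger than that of moving a fraction $\theta$ of the way to $m^*$. Taking $\theta=1$ erases the initial gap, and taking $\theta=\epsilon$ gives the contraction.

Every route to (5) uses (1), (2) and a recursion. The table lists what each needs in addition.

| Additional step | WBR | Stochastic PL analysis | Friedlander–Schmidt, adapted to manifolds | This paper |
|---|---|---|---|---|
| Triangle comparison | yes | no | no | no |
| Coupling gaps with distances across steps | yes | no | no | no |
| Conditioning on the past | yes | yes | no | no |
| Optimality condition $\nabla f(m^*)=0$ and a separate bound on the initial gap | yes | yes | yes | no |

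The saving over an adaptation of Friedlander and Schmidt is the last row only. At $\theta=\alpha\mu$, our chain completes the same square as the proof of the PL inequality. Leaving $\theta$ free lets that square supply the base case as well.

#### 4.3.2. Performance guarantee

In the setting of Section 4.2, fix $0<\epsilon\le\min\{1,\lambda\mu\}$. This includes the value $\min\{1/\zeta,\lambda\mu\}$ used by WBR. For $\alpha\in\{\lambda,\Lambda\}$, define
$$r_\alpha(s)=\left(\frac{(1-\epsilon)^sD^2}{2\alpha}+\frac{\alpha\sigma^2}{2\epsilon}\right)^{1/2}. \tag{8}$$

**Theorem 4.2.** *Suppose the data are drawn from $P$, with Karcher mean $m^*\in\mathcal X$, and both runs satisfy the hypotheses of Theorem 4.1. Then $\mathbb P(g_t\ge\xi)\le(r_\lambda(t)+r_\Lambda(t))/\xi$ for all $t\ge1$, and*
$$\limsup_{t\to\infty}\mathbb P(g_t\ge\xi)\le\frac2\xi\left(\frac{(\lambda+\Lambda)\sigma^2}{4\epsilon}\right)^{1/2}. \tag{9}$$
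*The same bound holds for $\mathbb P(g_\infty\ge\xi)$ whenever $g_t\to g_\infty$ in distribution.*

The false alarm bound of WBR is (9) with the nonnegative term $f(m^*)$ added under the square root.

**Theorem 4.3.** *Let $1\le B<t$ and $0<\xi<D$. Suppose $x_0,\dots,x_{t-B-1}$ are drawn from $P_1$ and $x_{t-B},\dots,x_{t-1}$ from $P_2$, with costs $f_1,f_2$ and Karcher means $m_1^*,m_2^*\in\mathcal X$. Suppose both runs satisfy the hypotheses of Theorem 4.1, for $f_1$ before the change and for $f_2$ after it. Then*
$$\mathbb P(g_t>\xi)\ge\frac{d(m_1^*,m_2^*)-r_\lambda(t-B)-\lambda\rho B-r_\Lambda(B)-\xi}{D-\xi}. \tag{10}$$
*Moreover, for all sufficiently large $t-B$,*
$$\mathbb P(g_t>\xi)\ge\frac{d(m_1^*,m_2^*)-\psi(\lambda)-\phi(\Lambda)-\xi}{D-\xi}, \tag{11}$$
*where*
$$\psi(\lambda)=\Big(2f_1(m_1^*)+\frac{\lambda\sigma^2}{\epsilon}\Big)^{1/2}+\lambda\rho B,\qquad 
\phi(\Lambda)=\Big(2f_2(m_2^*)+\frac{(1-\epsilon)^BD^2}{\Lambda}+\frac{\Lambda\sigma^2}{\epsilon}\Big)^{1/2}.$$

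Inequality (11) is the detection bound of WBR. Inequality (10) does not require the estimates to have converged before the change.

## 5. Discussion

This paper reduced the convergence theorem of WBR to one pathwise inequality and recovered both of their CPD guarantees from it. Three limitations remain:

- Curvature does not appear in (7), but it can affect the available constants $L$ and $\mu$. Confinement of the iterates to $\mathcal X$ is still an assumption. Martínez-Rubio et al. (2024) discuss both issues.
- For $\epsilon=\alpha\mu$, the noise floor is $\sigma^2/(2\mu)$, which does not shrink with $\alpha$. This is sharp when bias is allowed. On the real line, take $f(m)=\mu m^2/2$, $H_t=\mu m_t-\sigma$ and $m_0=\sigma/\mu$: the gap equals $\sigma^2/(2\mu)$ at every step.
- For unbiased gradients, conditioning on the past gives a floor of order $\alpha$ (Durmus et al., 2021). This refinement is not part of (5), and the pathwise argument does not provide it.

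## A. Proofs of the main results

### A.1. Theorem 4.1

Write $\Delta_t=f(m_t)-f(m^*)$, $G=\nabla f(m_t)$ and $u=\exp_{m_t}^{-1}(m^*)$. Since $\|\alpha H_t\|<I$, we have $\exp_{m_t}^{-1}(m_{t+1})=-\alpha H_t$. For every $\theta\ge0$,
$$
\begin{aligned}
\Delta_{t+1}-\Delta_t-\frac\alpha2\|H_t-G\|^2
&\le-\frac\alpha2\|G\|^2 &&\text{by (2) and }L\le1/\alpha,\\
&\le\theta\langle G,u\rangle+\frac{\theta^2}{2\alpha}\|u\|^2 &&\text{since }\|\alpha G+\theta u\|^2\ge0,\\
&\le-\theta\Delta_t+\frac{\theta(\theta-\epsilon)}{2\alpha}\|u\|^2 &&\text{by (1) and }\mu\ge\epsilon/\alpha.
\end{aligned}
$$
Take expectations, first with $\theta=1$, $t=0$ and $\|u\|\le D$, and then with $\theta=\epsilon$:
$$\mathbb E\Delta_1\le\frac{(1-\epsilon)D^2}{2\alpha}+\frac{\alpha\sigma^2}2,\qquad\quad \mathbb E\Delta_{t+1}\le(1-\epsilon)\,\mathbb E\Delta_t+\frac{\alpha\sigma^2}2 .$$
As $\epsilon\le1$, the first inequality gives (7) for $s=1$. The second carries (7) from $s$ to $s+1$, because $(1-\epsilon)\frac{\alpha\sigma^2}{2\epsilon}+\frac{\alpha\sigma^2}{2}=\frac{\alpha\sigma^2}{2\epsilon}$. ∎

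### A.2. Theorem 4.2

The chosen $\epsilon$ is admissible for both step sizes. By Jensen's inequality, (3) and (7),
$$\mathbb E\,d(m_{\alpha,s},m^*)\le r_\alpha(s),\qquad\alpha\in\{\lambda,\Lambda\}. \tag{12}$$
The triangle inequality through $m^*$ gives $\mathbb E g_t\le r_\lambda(t)+r_\Lambda(t)$. Since $\sqrt a+\sqrt b\le\sqrt{2(a+b)}$,
$$\limsup_{t\to\infty}\mathbb E g_t\le\big((\lambda+\Lambda)\sigma^2/\epsilon\big)^{1/2}.$$
If $g_t\to g_\infty$ in distribution, then $\mathbb E g_t\to\mathbb E g_\infty$, because $0\le g_t\le D$. Markov's inequality now gives all three claims. ∎

### A.3. Theorem 4.3

Let $n=t-B$. Each step moves the slow estimate by at most $\lambda\rho$, so
$$d(m_1^*,m_2^*)\le d(m_1^*,m_{\lambda,n})+\lambda\rho B+g_t+d(m_{\Lambda,t},m_2^*). \tag{13}$$
Apply (12) with $f_1$ to the first $n$ steps of the slow run. Apply it with $f_2$ to the last $B$ steps of the fast run, which is permitted because Theorem 4.1 allows a random initial point. This yields
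$$\mathbb E g_t\ge d(m_1^*,m_2^*)-r_\lambda(n)-\lambda\rho B-r_\Lambda(B).$$
Since $g_t\le D$, we also have $\mathbb E g_t\le\xi+(D-\xi)\,\mathbb P(g_t>\xi)$, and (10) follows.

For (11), note first that $r_\Lambda(B)\le\phi(\Lambda)$. If $f_1(m_1^*)>0$, then $r_\lambda(n)+\lambda\rho B\le\psi(\lambda)$ as soon as $(1-\epsilon)^nD^2\le4\lambda f_1(m_1^*)$, which holds for all large $n$. If $f_1(m_1^*)=0$, all samples before the change equal $m_1^*$ almost surely, and so does $m_{\lambda,n}$. The first term on the right of (13) then vanishes, and (10) holds without $r_\lambda(n)$. In both cases we obtain (11). ∎
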